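# A Short Proof of BIC's Selection Consistency for Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Gaussian discriminant analysis, Zhang and Wang (2011) showed that backward elimination guided by the BIC finds the true set of predictors with probability tending to one. Their argument combines the chi-squared limit of the likelihood ratio with a variance decomposition for each deleted variable. We prove the same theorem without either. The lack of fit of a candidate model is a smooth nonnegative function of the class proportions, means and covariances. At the true parameter such a function is either positive, or zero with zero gradient, and these two cases settle underfitting and overfitting respectively. The only fact needed about the sample follows from Chebyshev's inequality.

KEY WORDS: Backward Elimination; BIC; Discriminant Analysis; Selection Consistency

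## 1. INTRODUCTION

Gaussian discriminant analysis is a standard tool of classification, and it often competes well with far more elaborate methods (Friedman, 1989; Hand, 2006). Its quadratic version has many parameters, so it pays to discard predictors that say nothing about the class once the others are known (Kohavi and John, 1997). Raftery and Dean (2006) made such decisions with the BIC of Schwarz (1978). Zhang and Wang (2011) then proved that this criterion, minimized along a backward elimination path, is selection consistent. Our comments on their article refer to its version of April 23, 2009.

Their proof compares models that differ in one variable. For an irrelevant variable it invokes Wilks' theorem (Shao, 2003, Theorem 6.5), and hence the asymptotic theory of maximum likelihood. For a relevant variable it fits pooled and classwise regressions, applies Jensen's inequality, and decomposes the residual variance. Jiang and Liu (2014) study the same one-variable statistic and obtain its null distribution from Cochran's theorem. Their consistency result allows a growing dimension, but concerns a thresholded stepwise search under a detectability condition. Another route is to exhibit the candidates as submanifolds of an exponential family and quote the consistency theorem of Haughton (1988), which moves the main work into the quoted theorem. Related results include those of Maugis, Celeux and Martin-Magniette (2011), for a criterion that allows more roles for the variables, and of Nguyen and Hirose (2026), who treat factor analysis by empirical process arguments in covariance space.

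The purpose of this article is to give a complete proof that needs much less. We compare every candidate with the full model, and regard the difference in fit as an ordinary function on the parameter space. One identity shows that this function is nonnegative everywhere and tells us where it vanishes. The order $1/n$ for a correct model, which is the delicate part of the problem, then holds because the gradient of a function vanishes at an interior minimum. No derivative is computed. The proof uses no limit distribution, exact sampling distribution, information matrix or uniform law of large numbers. It does not even use the fact that the estimators maximize a likelihood.

The ingredients are classical, and only their arrangement into a short proof is claimed here. Treating underfitted and overfitted models separately is standard (Nishii, 1984; Haughton, 1988). The nonnegativity is the information inequality of Kullback and Leibler (1951). Expanding a minimized discrepancy as a function of sample moments is familiar from covariance structure analysis (Shapiro, 1983), and Nishii, Bai and Krishnaiah (1988) used the convergence rates of sample moments to study information criteria in multivariate analysis. The induction along the elimination path is essentially that of Zhang and Wang; see Reale et al. (2026) for a recent instance in another setting.

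Section 2 describes the procedure and states the theorem, and Section 3 works out an example. The proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model and Notations

Fix $K\ge2$ and $p\ge1$. Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$, where $P(Y=k)=\pi_k>0$ and $X\mid Y=k\sim N_p(\mu_k,\Sigma_k)$ for $1\le k\le K$, with each $\Sigma_k$ positive definite. Collect $\pi_1,\dots,\pi_{K-1}$, the means, and the upper triangles of the covariances in a vector $\theta$. Its range $\Theta$ is an open subset of a Euclidean space, and its true value is denoted by $\theta_0$. Writing $\phi(\cdot\,;V)$ for the $N(0,V)$ density, the density of $(Y,X)$ under $\theta$ is
$$
f_\theta(k,x)=\pi_k\,\phi(x-\mu_k;\Sigma_k).
$$

A candidate model is a subset $\mathcal S$ of $\mathcal S_F=\{1,\dots,p\}$. The subscript $(\mathcal S)$ extracts a subvector or principal submatrix, and $(\mathcal S,\mathcal S')$ extracts a rectangular block. Determinants and densities in dimension zero equal 1. The true model $\mathcal S_T$ is the intersection of all $\mathcal S$ for which, under $\theta_0$,
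$$
P(Y=k\mid X)=P(Y=k\mid X_{(\mathcal S)}),\qquad 1\le k\le K. \tag{2.1}
$$
This condition says that $Y$ and $X_{(\mathcal S^c)}$ are independent given $X_{(\mathcal S)}$. Since each class is Gaussian, it is equivalent to
$$
X_{(\mathcal S^c)}\mid X_{(\mathcal S)},Y\ \sim\ N\big(a+BX_{(\mathcal S)},\,V\big) \tag{2.2}
$$
for some $a$, $B$ and positive definite $V$ that do not depend on the class. Moreover,
$$
\text{(2.2) holds under }\theta_0\iff \mathcal S\supseteq\mathcal S_T. \tag{2.3}
$$

Statement (2.3) belongs to the setup of Zhang and Wang, and it is quickly verified. The posterior class probabilities and the log odds $\log\{f_{\theta_0}(k,x)/f_{\theta_0}(1,x)\}$ determine each other. The log odds are polynomials in $x$, and $X$ has a positive density. So (2.1) holds exactly when $\mathcal S$ contains every variable that occurs in these polynomials, and $\mathcal S_T$ is the set of those variables.

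### 2.2. The BIC Criterion

Let $\hat\theta$ consist of the sample class proportions $\hat\pi_k=n_k/n$, class means $\hat\mu_k$ and class covariances $\hat\Sigma_k$, the last with divisor $n_k$. Let $\hat\Sigma_{\varepsilon(\mathcal S)}$ be the residual covariance, with divisor $n$, from the least squares regression of $X_{i(\mathcal S^c)}$ on $X_{i(\mathcal S)}$ and an intercept. Up to a term common to all models, the criterion of Zhang and Wang is
$$
\mathrm{BIC}(\mathcal S)=n\Big\{\sum_{k=1}^K\hat\pi_k\log|\hat\Sigma_{k(\mathcal S)}|+\log|\hat\Sigma_{\varepsilon(\mathcal S)}|\Big\}+df(\mathcal S)\log n. \tag{2.4}
$$
With $s=|\mathcal S|$, the number of parameters is
$$
\begin{aligned}
df(\mathcal S)&=K-1+K\,\frac{s(s+3)}2+(p-s)s+\frac{(p-s)(p-s+3)}2\\
&=K-1+\frac{p(p+3)}2+(K-1)\frac{s(s+3)}2,
\end{aligned}
$$
which is strictly increasing in $s$.

The criterion depends on the data only through $\hat\theta$. To see this, take any distribution whose class proportions, means and covariances form a point $\theta\in\Theta$, and put $\bar\mu=\sum_k\pi_k\mu_k$. The covariance of $X$, and that of the least squares residual of $X_{(\mathcal S^c)}$ on $X_{(\mathcal S)}$ and an intercept, are
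$$
\Sigma=\sum_{k=1}^K\pi_k\big\{\Sigma_k+(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top\big\},\qquad
\Sigma_{\varepsilon(\mathcal S)}=\Sigma_{(\mathcal S^c)}-\Sigma_{(\mathcal S^c,\mathcal S)}\Sigma_{(\mathcal S)}^{-1}\Sigma_{(\mathcal S,\mathcal S^c)}.
$$
Both matrices are positive definite and depend smoothly on $\theta$. Hence
$$
L_{\mathcal S}(\theta)=\sum_{k=1}^K\pi_k\log|\Sigma_{k(\mathcal S)}|+\log|\Sigma_{\varepsilon(\mathcal S)}|
$$
is infinitely differentiable on $\Theta$. Taking the distribution to be the empirical one gives, whenever $\hat\theta\in\Theta$,
$$
\mathrm{BIC}(\mathcal S)=nL_{\mathcal S}(\hat\theta)+df(\mathcal S)\log n. \tag{2.5}
$$

### 2.3. The Backward Algorithm

The search has three steps, in which ties may be broken in any way.

*Step 1 (Initialization).* Start from $\mathcal S_{(0)}=\mathcal S_F$.

*Step 2 (Elimination).* For $t=1,\dots,p$, let $\mathcal S_{(t)}$ minimize the BIC among the models obtained by deleting one element of $\mathcal S_{(t-1)}$.

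*Step 3 (Selection).* Let $\hat{\mathcal S}$ minimize the BIC among $\mathcal S_{(0)},\dots,\mathcal S_{(p)}$.

If some class is empty or has a singular sample covariance, $\hat{\mathcal S}$ may be defined arbitrarily. The following theorem is proved in Appendices A and B.

**Theorem 1** (Zhang and Wang). *Under the model of Section 2.1, $P(\hat{\mathcal S}=\mathcal S_T)\to1$ as $n\to\infty$.*

The proof uses so little about the data that it also yields the following extension; see Appendix C.

**Corollary 1.** *Replace normality by $E\|X\|^4<\infty$. Let $\theta_0\in\Theta$ collect the true class probabilities, means and covariances, and let $\mathcal S_T$ be the set of variables occurring in the quadratic discriminant functions $\log\{f_{\theta_0}(k,x)/f_{\theta_0}(1,x)\}$. Replace $\log n$ in (2.4) by constants $c_n$ with $c_n\to\infty$ and $c_n/n\to0$. Then $P(\hat{\mathcal S}=\mathcal S_T)\to1$. If also $c_n/\log\log n\to\infty$, as for the BIC, then almost surely $\hat{\mathcal S}=\mathcal S_T$ for all large $n$.*

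Note that without normality the target is the set of variables used by the quadratic rule, which need not satisfy (2.1). The $\log\log n$ scale goes back to Hannan and Quinn (1979).

## 3. AN ILLUSTRATIVE EXAMPLE

Simulations of the procedure are reported by Zhang and Wang (2011). Here we give an exact calculation that shows the advantage of comparing with the full model. It is a variant of Example 2 of Jiang and Liu (2014), and it is not needed for the proofs.

*Example 1.* Take two equally likely classes and three predictors, all with mean 0 and variance 1 in each class. The first two have correlation $\rho$ in one class and $-\rho$ in the other, where $0<\rho<1$. The third is independent of them in each class. The log odds is a nonzero multiple of $x_1x_2$, so $\mathcal S_T=\{1,2\}$. Since $\Sigma$ is the identity matrix,
$$
L_{\mathcal S}(\theta_0)-L_{\mathcal S_F}(\theta_0)=
\begin{cases}
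0,&\mathcal S\supseteq\{1,2\},\\
-\log(1-\rho^2)>0,&\text{otherwise.}
\end{cases}
$$

Every underfitted model is thus separated from the full model. However, $\{1\}$ and $\varnothing$ fit equally well in the limit, although they differ by a relevant variable. The last assertion of Lemma 1 in the 2009 version of Zhang and Wang, that a deletion from a subset of $\mathcal S_T$ always costs a positive constant, therefore fails here. Their theorem is unaffected, and the proof below never compares two underfitted models.

## APPENDIX

### Appendix A. A Deterministic Lemma

Put $D_{\mathcal S}=L_{\mathcal S}-L_{\mathcal S_F}$, a smooth function on $\Theta$.

**Lemma 1.** *For every $\mathcal S$, we have $D_{\mathcal S}\ge0$ on all of $\Theta$. Furthermore, $D_{\mathcal S}(\theta_0)=0$ if and only if $\mathcal S\supseteq\mathcal S_T$.*

*Proof.* Fix any $\theta\in\Theta$ and let $(Y,X)$ have density $f_\theta$. Let $a+BX_{(\mathcal S)}$ be the least squares affine predictor of $X_{(\mathcal S^c)}$, so that the residual has mean zero and covariance $\Sigma_{\varepsilon(\mathcal S)}$. Define the probability density
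$$
g(k,x)=\pi_k\,\phi\big(x_{(\mathcal S)}-\mu_{k(\mathcal S)};\Sigma_{k(\mathcal S)}\big)\,\phi\big(x_{(\mathcal S^c)}-a-Bx_{(\mathcal S)};\Sigma_{\varepsilon(\mathcal S)}\big).
$$
Any $d$-dimensional $Z$, normal or not, with $EZZ^\top=V$ positive definite has $EZ^\top V^{-1}Z=d$, and hence $-2E\log\phi(Z;V)=\log|V|+d\log(2\pi e)$. Apply this to the second factor of $g$ within each class, and to the third factor unconditionally. We obtain
$$
-2E\log g(Y,X)=L_{\mathcal S}(\theta)+p\log(2\pi e)-2\sum_{k=1}^K\pi_k\log\pi_k .
$$
For $\mathcal S=\mathcal S_F$ the density $g$ is $f_\theta$. Subtract that case, and write $R=g(Y,X)/f_\theta(Y,X)$. Since $ER=1$,
$$
D_{\mathcal S}(\theta)=-2E\log R=2E(R-1-\log R)\ge0, \tag{A.1}
$$
with equality if and only if $R=1$ almost surely.

The first two factors of $g$ form the density of $(Y,X_{(\mathcal S)})$. So equality means that the third factor is the conditional density of $X_{(\mathcal S^c)}$ given $(Y,X_{(\mathcal S)})$, which gives (2.2). Conversely, the error in (2.2) has mean zero and is independent of $X_{(\mathcal S)}$. The coefficients in (2.2) are therefore the least squares ones and $V=\Sigma_{\varepsilon(\mathcal S)}$, so that $R=1$. Taking $\theta=\theta_0$ and using (2.3) finishes the proof. ∎

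### Appendix B. Proof of Theorem 1

The vector $\hat\theta$ is a function of the sample averages of $I(Y_i=k)$, $I(Y_i=k)X_i$ and $I(Y_i=k)X_iX_i^\top$. This function is smooth near their expectations, where it equals $\theta_0$. The summands have finite variances, so Chebyshev's inequality gives
$$
\|\hat\theta-\theta_0\|^2=O_p(1/n). \tag{A.2}
$$
In particular $P(\hat\theta\in\Theta)\to1$, and we work on this event. By (2.5), the BIC ranks the models in the same order as
$$
Q_n(\mathcal S)=df(\mathcal S)+\frac n{\log n}\,D_{\mathcal S}(\hat\theta).
$$

If $\mathcal S\not\supseteq\mathcal S_T$, then $D_{\mathcal S}(\hat\theta)\to_p D_{\mathcal S}(\theta_0)>0$ by continuity and Lemma 1.

If $\mathcal S\supseteq\mathcal S_T$, then by Lemma 1 the smooth function $D_{\mathcal S}$ attains its minimum value 0 at the point $\theta_0$ of the open set $\Theta$. Its gradient vanishes there, so Taylor's theorem gives $0\le D_{\mathcal S}(\theta)\le C\|\theta-\theta_0\|^2$ near $\theta_0$ for some constant $C$. By (A.2), $D_{\mathcal S}(\hat\theta)=O_p(1/n)$.

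Together, the two cases give
$$
Q_n(\mathcal S)\ \to_p\
\begin{cases}
df(\mathcal S),&\mathcal S\supseteq\mathcal S_T,\\
+\infty,&\mathcal S\not\supseteq\mathcal S_T.
\end{cases} \tag{A.3}
$$
There are finitely many models, and $df$ is strictly increasing in the model size. So with probability tending to one, both of the following hold:

(i) every model containing $\mathcal S_T$ has a smaller BIC than every model not containing it;

(ii) $\mathcal S_T$ is the unique minimizer of the BIC over all subsets of $\mathcal S_F$.

Suppose they do. If $\mathcal S_{(t-1)}\supsetneq\mathcal S_T$, then some deletion leaves a model containing $\mathcal S_T$, so (i) forces $\mathcal S_{(t)}\supseteq\mathcal S_T$. The path starts at $\mathcal S_F$ and loses one element at each step, so $\mathcal S_{(p-|\mathcal S_T|)}=\mathcal S_T$. By (ii), $\hat{\mathcal S}=\mathcal S_T$. ∎

### Appendix C. Proof of Corollary 1

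Identity (2.5) is algebraic, and Lemma 1 concerns only functions on $\Theta$. Both remain valid, because the set $\mathcal S_T$ in the corollary is the true model of the Gaussian density $f_{\theta_0}$. With $c_n$ in place of $\log n$, the derivation of (A.3) uses only
$$
n/c_n\to\infty\qquad\text{and}\qquad (n/c_n)\|\hat\theta-\theta_0\|^2\to0 .
$$
The second limit holds in probability by (A.2), for which fourth moments suffice.

For the last claim we use the law of the iterated logarithm (Hartman and Wintner, 1941): an average of $n$ independent, identically distributed variables with finite variance is almost surely within $O\{(\log\log n/n)^{1/2}\}$ of its mean. Thus $\|\hat\theta-\theta_0\|^2=O(\log\log n/n)$ almost surely. If $c_n/\log\log n\to\infty$, then (A.3) holds almost surely, and so do (i) and (ii) for all large $n$. ∎
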